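# A DE BOOR–SHADRIN THEOREM FOR VARYING COEFFICIENT MODELS, WITH INFERENCE AFTER KNOT SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a varying coefficient model for longitudinal data, each coefficient can be given its own spline knots. We study least squares when these knot sequences are unrelated, irregular and possibly chosen from the data. For a fixed number of covariates, a common spline degree and a continuous, positive definite design matrix function, we prove that the population projection is bounded in the supremum norm independently of all the knots. The case of one coefficient and constant weight is de Boor's conjecture, proved by Shadrin. The result can fail when the degrees differ.

For $n$ subjects with bounded covariates and i.i.d. visit times, the resulting bias bound holds with high probability, simultaneously for all knot sequences with spacing at least a constant multiple of $\log n/n$. If the design matrix function also has bounded variation, the errors have exponential tails and the spacing is at least $(\log n/n)^{1/2}$, the stochastic error of each coefficient is controlled by its own local knot spacing. With boundedly many visits and measurement error, a critical value of order $(\log n)^{1/2}$ then gives bands for the spline target that are valid after any selection of such knots.

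*Key words and phrases:* de Boor's conjecture, free knots, post-selection inference, repeated measurements, spline projection, varying coefficient models.

## 1. Introduction

In a longitudinal study, subject $i=1,\ldots,n$ provides a response $Y_{ij}=Y_i(t_{ij})$ and covariates $X_{ij}=X_i(t_{ij})\in\mathbb R^{L+1}$ at times $t_{ij}\in[0,1]$, $j=1,\ldots,n_i$. The pairs $(Y_i,X_i)$ are independent copies of a process $(Y,X)$. Covariate effects that change over time are commonly described by

$$Y(t)=X(t)^\top\beta(t)+\epsilon(t),\qquad \beta=(\beta_0,\ldots,\beta_L)^\top,\tag{1.1}$$

where $\epsilon$ is a mean zero process independent of $X$; see Hoover, Rice, Wu and Yang (1998).

Huang, Wu and Zhou (2004), hereafter HWZ, fitted (1.1) by least squares with a separate spline space for each coefficient. The attraction of their method is that knots can go to the coefficients that need them. Their theory, however, uses nonrandom, equally spaced knots whose numbers have the same order for all coefficients. Their Remark 2.1 leaves free knots open. An $L_2$ theory of free knots for independent data is given by Stone and Huang (2002), and Wang, Jiang and Liu (2022) give an algorithm that selects different knots for different coefficients.

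A basic obstacle to inference is the bias. Least squares is automatically stable in $L_2$, but intervals and bands require stability in the supremum norm. HWZ obtained this from the band matrix inequality of Demko (1977). In ordinary regression, Huang (2003), Belloni, Chernozhukov, Chetverikov and Kato (2015) and Cattaneo, Farrell and Feng (2020) use such stability for splines with nearly equal spacings.

For a single spline space, de Boor (1973) conjectured that no condition on the knots is needed. Shadrin (2001) proved this, and von Golitschek (2014) shortened the proof. Passenbrunner and Shadrin (2014) derived kernel estimates, and Keryan and Passenbrunner (2020) treated perturbations of a spline space. This theory rests on the total positivity of the B-spline Gram matrix. In (1.1), correlated covariates couple several spaces and that sign structure is lost. The Gram matrix also has no bounded bandwidth, since one B-spline can overlap arbitrarily many B-splines of another coefficient. We know of no earlier knot-independent bound for the coupled problem.

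The aim of this paper is to prove such a bound and develop its statistical consequences. The proof uses neither total positivity nor Shadrin's theorem. It combines an energy identity with a linear weight and an induction on the number of coefficients. Several ingredients have precedents:

- Splines of doubled order that vanish at the knots are central to Shadrin (2001).
- Weighted energy identities are used for polyharmonic equations by Mayboroda and Maz'ya (2014).
- Induction over stretches in which one index is absent is familiar from products of projections (Meshulam (1996)).

The same induction gives a second estimate for the equivalent kernel, which lets us control the errors of all the fits at once.

Section 2 defines the estimator. Section 3 gives the stability theorem, a counterexample for unequal degrees, and the error bounds. Section 4 treats confidence bands after knot selection. All proofs are in the Appendix.

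## 2. The Estimation Method

### 2.1. Least squares with separate knots

Fix $L\ge0$ and a degree $d\ge0$. A *configuration* $\Delta=(\Delta_0,\ldots,\Delta_L)$ consists of arbitrary finite subsets of $(0,1)$. The set $\Delta_l$ cuts $[0,1]$ into *knot intervals*, which are closed on the left and, except for the last, open on the right. Let $\mathbb G_l$ be the space of splines of degree $d$ with simple interior knots $\Delta_l$, and let $\mathbb G=\mathbb G_0\times\cdots\times\mathbb G_L$. The estimator $\hat\beta_\Delta$ minimizes

$$\sum_{i=1}^n\frac1{n_i}\sum_{j=1}^{n_i}\{Y_{ij}-X_{ij}^\top g(t_{ij})\}^2,\qquad g\in\mathbb G.\tag{2.1}$$

Let $\tilde\beta_\Delta$ be the minimizer when $Y_{ij}$ is replaced by $X_{ij}^\top\beta(t_{ij})$. For fixed $\Delta$, this is the mean of $\hat\beta_\Delta$ given the design $\mathcal X=\{(X_{ij},t_{ij})\}$. We call it the *spline target*.

Write $h_l(t)$ for the length of the knot interval of $\Delta_l$ containing $t$, and put

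$$h(\Delta)=\min_{l,t}h_l(t),\qquad \kappa_l(t)=\sup_{0\ne g\in\mathbb G_l}\frac{g(t)^2}{\int g^2}.$$

Then $1\le\kappa_l(t)\le C/h_l(t)$, with $C$ depending only on $d$. A lower bound on $h(\Delta)$ does not restrict distances between knots of different coefficients.

### 2.2. The population projection

Let $f_T$ be the density of the visit times. The *design matrix function* is $W(t)=f_T(t)E\{X(t)X(t)^\top\}$. Define

$$\langle f,g\rangle=\int f^\top Wg\,dt,\qquad \langle f,g\rangle_n=\frac1n\sum_i\frac1{n_i}\sum_j f(t_{ij})^\top X_{ij}X_{ij}^\top g(t_{ij}).$$

Let $P_\Delta$ be the orthogonal projection onto $\mathbb G$ for $\langle\cdot,\cdot\rangle$. The spline target is the projection of $\beta$ for $\langle\cdot,\cdot\rangle_n$.

## 3. Stability and Asymptotic Theory

We use the following conditions, in which $M$ is a constant.

**(C1)** The $n_i\ge1$ are nonrandom. The $t_{ij}$ are i.i.d. with density $f_T\le M$, and are independent of the processes.

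**(C2)** $W$ is continuous on $[0,1]$, with eigenvalues in $[1/M,M]$.

**(C3)** $|X(t)|\le M$ for all $t$, and $\beta$ is bounded and measurable.

**(C4)** The total variation of $W$ is at most $M$.

**(C5)** $E\exp\{|\epsilon(t)|/M\}\le2$ for all $t$.

The dependence within a subject is unrestricted. The constants $A$ and $C$ depend only on $d$, $L$, $M$ and the modulus of continuity of $W$.

**Theorem 1.** (Stability) *Under* (C2), *for every configuration $\Delta$ and every bounded measurable $f:[0,1]\to\mathbb R^{L+1}$,*

$$\|P_\Delta f\|_\infty\le C\|f\|_\infty .$$

The case $L=0$, $W\equiv1$ is Shadrin's theorem. Stability of each space separately does not imply Theorem 1, as the next result shows.

**Theorem 2.** (Unequal Degrees) *Let $L=1$, and give $\mathbb G_0$ degree $0$ and $\mathbb G_1$ degree $2$. There is $\theta\in(0,1)$ such that, for $W\equiv\begin{pmatrix}1&\theta\\ \theta&1\end{pmatrix}$, the $L_\infty$ operator norms of $P_\Delta$ are unbounded, even over configurations with $\Delta_1\subset\Delta_0$.*

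This $W$ arises from uniform visit times, an intercept and a time-invariant covariate with values $\pm1$ and mean $\theta$.

**Remark 3.1.** Continuity cannot simply be deleted from (C2), although HWZ do not need it for their knots. The proof of Theorem 2 also gives a counterexample with $L=0$, $d=1$ and a weight taking two positive values.

We turn to the sample fit. Let $n\ge3$ and $\eta=\log n/n$.

**Theorem 3.** (Bias) *Suppose* (C1)–(C3) *hold. With probability at least $1-C/n$, simultaneously for all $\Delta$ with $h(\Delta)\ge A\eta$, the minimizer of* (2.1) *is unique and*

$$\|\tilde\beta_\Delta-\beta\|_\infty\le C\max_l\inf_{g\in\mathbb G_l}\|\beta_l-g\|_\infty .$$

This is the conclusion of Theorem 4 of HWZ. It now covers irregular knots, knot numbers of different orders, and knots chosen from the data.

The bound in Theorem 3 is set by the worst coefficient at its worst time. To localize it, let $I^*$ be the union of a knot interval $I$ and its $d$ neighbours on each side, as far as they exist. Let $\mathcal E(f,J)$ be the error of best uniform approximation of $f$ on $J$ by polynomials of degree $d$. Put

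$$b(\Delta)=\max_l\max_I\,|I^*|^{1/2}\,\mathcal E(\beta_l,I^*),$$

where $I$ runs over the knot intervals of $\Delta_l$. Thus $b(\Delta)\le\eta^{1/2}$ says that every local approximation error is below the local noise level $(\eta/|I^*|)^{1/2}$.

**Theorem 4.** (Local Error) *Suppose* (C1)–(C5) *hold. With probability at least $1-C/n$, simultaneously for all $\Delta$ with $h(\Delta)\ge A\eta$, all $l$ and all $t$,*

$$|\hat\beta_{\Delta,l}(t)-\tilde\beta_{\Delta,l}(t)|\le C\eta^{1/2}\Big\{\kappa_l(t)^{1/2}+\frac{\eta^{1/2}}{h(\Delta)}\Big\},\tag{3.1}$$

$$|\tilde\beta_{\Delta,l}(t)-\beta_l(t)|\le C\,b(\Delta)\Big\{h_l(t)^{-1/2}+\frac{\eta^{1/2}}{h(\Delta)}\Big\}.\tag{3.2}$$

*In particular, if also $h(\Delta)\ge\eta^{1/2}$, then*

$$|\hat\beta_{\Delta,l}(t)-\beta_l(t)|\le C\,\frac{\eta^{1/2}+b(\Delta)}{h_l(t)^{1/2}}.\tag{3.3}$$

The other coefficients enter (3.3) only through $b(\Delta)$. Once they have enough knots, their roughness does not affect the order of the bound for $\beta_l$.

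**Corollary 1.** *Suppose* (C1)–(C5) *hold and $\beta_l$ has Hölder smoothness $s_l\in[1/2,d+1]$. Give $\beta_l$ a partition into $\lfloor\eta^{-1/(2s_l+1)}\rfloor$ equal intervals. Then $\|\hat\beta_{\Delta,l}-\beta_l\|_\infty=O_P(\eta^{s_l/(2s_l+1)})$ for every $l$.*

Each coefficient thus attains the uniform rate of Stone (1982) for its own smoothness in a single fit. With local polynomials, Fan and Zhang (1999) used two steps to deal with unequal smoothness.

**Remark 3.2.** For an example with irregular knots, let $d=L=1$ and $\beta_0(t)=t^{1/2}$, and let $\beta_1$ have a bounded second derivative. With $K=\lfloor\eta^{-1/5}\rfloor$, use the knots $(j/K)^{5/2}$ for $\beta_0$ and $j/K$ for $\beta_1$. Then $h(\Delta)=K^{-5/2}\ge\eta^{1/2}$ and $b(\Delta)=O(K^{-5/2})$. By (3.3), the errors are $O_P(\eta^{2/5}t^{-3/10})$ for $\beta_0(t)$ and $O_P(\eta^{2/5})$ uniformly for $\beta_1$. With $K$ equally spaced knots, the bias bound of HWZ is only $O_P(\eta^{1/10})$ for both.

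**Remark 3.3.** Theorems 3 and 4 apply to the output of any algorithm that respects the spacing bound. They do not assert that a particular algorithm makes $b(\Delta)$ small. They allow arbitrary $n_i$, but do not quantify the gain from dense sampling.

## 4. Confidence Bands After Knot Selection

Let $s_{\Delta,l}(t)^2$ be the variance of $\hat\beta_{\Delta,l}(t)$ given $\mathcal X$, computed with $\Delta$ held fixed. Following the simultaneous approach of Berk, Brown, Buja, Zhang and Zhao (2013), put

$$T_n=\sup_{\Delta:\,h(\Delta)\ge\eta^{1/2}}\ \max_l\ \sup_t\ \frac{|\hat\beta_{\Delta,l}(t)-\tilde\beta_{\Delta,l}(t)|}{s_{\Delta,l}(t)},$$

with $T_n=\infty$ if some fit is not unique. Let $c_{n,\alpha}$ be the $(1-\alpha)$ quantile of $T_n$ given $\mathcal X$. For any data-dependent $\hat\Delta$ with $h(\hat\Delta)\ge\eta^{1/2}$, the bands

$$\hat\beta_{\hat\Delta,l}(t)\pm c_{n,\alpha}\,s_{\hat\Delta,l}(t)\tag{4.1}$$

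cover $\tilde\beta_{\hat\Delta,l}(t)$ for all $l$ and $t$ with probability at least $1-\alpha$.

The question is how large $c_{n,\alpha}$ is. Even with Gaussian errors, a union bound over the choices of $K$ knots from a grid of $n$ points gives only the order $(K\log n)^{1/2}$. Here $K$ can be of order $(n/\log n)^{1/2}$.

**Corollary 2.** *Suppose* (C1)–(C5) *hold and $n_i\le m_0$. Suppose also that, given the times, the covariance matrix of each subject's errors has eigenvalues at least $\sigma^2>0$. Then*

$$P\{T_n>C_1(\log n)^{1/2}\}\le C_1/n,$$

*where $C_1$ may also depend on $m_0$ and $\sigma$. Hence $c_{n,\alpha}=O_P\{(\log n)^{1/2}\}$ for each $\alpha\in(0,1)$.*

The eigenvalue condition holds when there is independent measurement error. The order $(\log n)^{1/2}$ already occurs in bands based on one fixed, equally spaced sequence (Wang and Yang (2009)). Searching over all admissible configurations therefore does not increase it.

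**Remark 4.1.** The exact quantile depends on the error law, and we do not give an algorithm for it. Any multiplier growing faster than $(\log n)^{1/2}$ has coverage tending to one. The bands (4.1) are for the spline target, whose distance from $\beta$ is bounded by (3.2).

## Appendix. Proofs

### A.1. Notation

Put $k=d+1$. We write $|\cdot|$ for the Euclidean norm, the matrix operator norm and the length of an interval, and $\mathbf e_l$ for a coordinate vector. The value of $C$ may change from line to line.

Let $[F]_I$ be $\sup_I|F|$ plus the total variation of $F$ on $I$. Apart from countably many points, $F$ is a mixture of steps $v1_{(s,\sup I)}$, $|v|=1$, with total mass at most $[F]_I$. Hence, if $F$ is continuous or the signed vector measure $\nu$ has a density,

$$\Big|\int_IF^\top d\nu\Big|\le[F]_I\sup_{I'\subset I}|\nu(I')|,\tag{A.1}$$

where the supremum is over intervals. For polynomials $q$ of degree at most $2d$, scaling and equivalence of norms give

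$$[q]_I\le C\sup_I|q|\le\frac C{|I|}\int_I|q|,\qquad \int_I|q|\le C\Big\{\int_I(t-\inf I)q^2\,dt\Big\}^{1/2}.\tag{A.2}$$

We also use a scan norm, as in multiscale testing (Dümbgen and Spokoiny (2001)), and its dual:

$$\|\zeta\|_\circ=\sup_I|I|^{-1/2}\Big|\int_I\zeta\Big|,\qquad \|g\|_*=\sup\Big\{\int g^\top\zeta:\ \zeta\in L_2,\ \|\zeta\|_\circ\le1\Big\}.$$

By (A.1) and (A.2), $\|q1_I\|_*\le C\|q1_I\|_2$.

### A.2. Properties of splines

The following facts hold for arbitrary knots; see Schumaker (1981, Chapter 4), in particular Theorem 4.41 for (S2).

**(S1)** The B-splines of order $k$ on a knot sequence are nonnegative and locally linearly independent, and their sum is at most one. A B-spline $B$ with support $I_B$ has integral $|I_B|/k$. If its knots are simple, $\int BF^{(k)}$ is a fixed positive multiple of the divided difference of $F$ at its $k+1$ knots. Here $F^{(k)}$ may be an integrable function plus a point mass away from the knots.

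**(S2)** There are linear functionals $\Lambda_B$ such that $\Lambda_Bg$ is the coefficient of $B$ in a spline $g$, and $|\Lambda_Bf|\le C|I_B|^{-1}\int_{I_B}|f|$ for all integrable $f$. The constant depends only on $k$.

### A.3. Null splines

Let $J$ be a bounded open interval, and let $W$ be a symmetric $m\times m$ matrix function with eigenvalues in $[1/M,M]$. Let $g=(g_1,\ldots,g_m)^\top$, where $g_l$ is a spline of order $k$ on $J$ with simple knots $\Delta_l\subset J$. We call $g$ *null on $J$* if

$$\int(Wg)_lB=0$$

for every $l$ and every B-spline $B$ formed from $k+1$ consecutive points of $\Delta_l$. The restriction of a null spline to a subinterval is null.

For a null spline there is a function $U$ with

$$U^{(k)}=Wg\ \text{ on }J,\qquad U_l=0\ \text{ on }\Delta_l.\tag{A.3}$$

Indeed, choose the constants of integration so that $U_l$ vanishes at the first $k$ knots, or at all knots if there are fewer. By (S1), it then vanishes at each later knot.

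The distribution $g_l^{(k)}$ is a combination of point masses on $\Delta_l$. Thus, for any $U$ satisfying (A.3) and any $\phi\in C_c^\infty(J)$, integration by parts gives $\int(\phi U_l)^{(k)}g_l=0$. Summing over $l$ yields

$$\int\phi\,g^\top Wg=-\sum_{a=1}^k\binom ka\int\phi^{(a)}g^\top U^{(k-a)}.\tag{A.4}$$

Where $\phi$ is linear, only the term $a=1$ remains. If $W$ is constant, that term is an exact derivative:

$$g^\top Z=\tfrac12(Z^\top W^{-1}Z)',\qquad Z=U^{(k-1)}.\tag{A.5}$$

**Lemma A.1.** *Let $g$ be null on $J$. The following hold with $C$ depending only on $k$, $m$ and $M$.*

(a) *If $W$ is constant and $J\subset(0,\infty)$, then $\int_J|g|\le C(\int_Jt|g|^2dt)^{1/2}$.*

(b) *If $W$ has total variation at most $M$, then $\|g1_J\|_*\le C(\int_J|g|^2)^{1/2}$.*

**Proof.** In case (a), put $w(t)=t$ and $\mathcal N=\|\cdot\|_1$. In case (b), put $w=1$ and $\mathcal N=\|\cdot\|_*$. Let $D(I)=(\int_Iw|g|^2)^{1/2}$. We must show that $\mathcal N(g1_J)\le CD(J)$. By Section A.1, this inequality holds for polynomials. We use induction on $m$, the case $m=0$ being empty.

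*Step 1: intervals on which one component has no knots.* Suppose that $g_m$, say, has no knots in the open interval $I\subset J$. Write $g=(\bar g,q)$ there, with $q$ a polynomial. Let $\bar W$ be the leading $(m-1)\times(m-1)$ block of $W$, and let $\omega$ consist of the first $m-1$ entries of the last column. Put $F=\bar W^{-1}\omega q$. The first $m-1$ entries of $Wg$ are then $\bar W(\bar g+F)$. We claim that

$$\mathcal N(g1_I)\le CD(I).\tag{A.6}$$

In case (a), $F$ is a polynomial of degree at most $d$. Since all components have degree $d$, the function $\bar g+F$ is a null spline for $\bar W$. Apply the induction hypothesis to it, and the polynomial bound to $F$ and $q$. As $|F|\le C|q|$, this gives (A.6).

In case (b), let $\bar P$ be the $\bar W$-orthogonal projection in $L_2(I)$ onto the product of the first $m-1$ spline spaces. For a step $H=v1_{(s,\sup I)}$ with $|v|=1$, the function $\bar PH-H$ is null on each side of $s$. Its $L_2$ norm is at most $C|I|^{1/2}$. The induction hypothesis therefore gives $\mathcal N(\bar PH)\le C|I|^{1/2}$. Writing $F$ as a mixture of steps and using (A.2), we obtain

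$$\mathcal N(\bar PF)\le C|I|^{1/2}[F]_I\le C\|q1_I\|_2.$$

Moreover, $\bar g+\bar PF$ is null for $\bar W$ and has $L_2$ norm at most $CD(I)$. Another use of the induction hypothesis proves (A.6).

*Step 2: blocks.* Put $t_0=\inf J$. For as long as possible, let $t_j$ be the first point such that $I_j=(t_{j-1},t_j]$ contains at least $k$ knots of every component. This gives blocks $I_1,\ldots,I_R$, possibly none, and a remainder $I_{R+1}$. Put $D_j=D(I_j)$ and $\mu_j=\int_{I_j}|g|$.

The interior of each $I_j$ contains at most $k-1$ knots of some component. Cutting at those knots and applying (A.6) gives

$$\mathcal N(g1_{I_j})\le CD_j,\qquad j\le R+1.\tag{A.7}$$

For $j\le R$, each $U_l$ has $k$ zeros in $I_j$. By Rolle's theorem, each of its derivatives of order less than $k$ has a zero there. Hence

$$\sup_{I_j}|U^{(k-a)}|\le C|I_j|^{a-1}\mu_j,\qquad 1\le a\le k.\tag{A.8}$$

We also have

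$$w(t_j)\mu_j^2/|I_j|\le CD_j^2.\tag{A.9}$$

This follows from the Cauchy–Schwarz inequality if $w\ge w(t_j)/2$ on $I_j$. Otherwise we are in case (a) with $t_j<2|I_j|$, and it follows from (A.7).

*Step 3: two blocks control everything between them.* Let $1\le i<j\le R$. Choose a smooth $\chi$ with values in $[0,1]$, supported in $(t_{i-1},t_j)$ and equal to one on $[t_i,t_{j-1}]$. We can arrange that $|\chi^{(a)}|\le C|I_i|^{-a}$ on $I_i$ for $a\le k$, and likewise on $I_j$. Apply (A.4) with $\phi=w\chi$.

On $I_i$ we have $|\phi^{(a)}|\le Cw(t_i)|I_i|^{-a}$. By (A.8) and (A.9), this block contributes at most $CD_i^2$ to the right side of (A.4). Similarly, $I_j$ contributes at most $CD_j^2$.

The interval $[t_i,t_{j-1}]$ contributes zero in case (b). In case (a), by (A.5), (A.8) and (A.7), it contributes at most

$$\tfrac k2Z(t_i)^\top W^{-1}Z(t_i)\le C\mu_i^2\le CD_i^2.$$

In both cases,

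$$\sum_{i<r<j}D_r^2\le C(D_i^2+D_j^2).\tag{A.10}$$

*Step 4: summation.* Let $S_i=\sum_{r=i}^{R+1-i}D_r^2$. For $i\le R/2$, (A.10) gives $S_{i+1}\le C(S_i-S_{i+1})$. Thus $S_i\le\{C/(1+C)\}^{i-1}D(J)^2$ for $i\le(R+1)/2$. Both $D_i$ and $D_{R+1-i}$ are at most $S_i^{1/2}$, so $\sum_{j\le R+1}D_j\le CD(J)$. Summing (A.7) completes the induction. ∎

### A.4. Proof of Theorem 1: Stability

**Lemma A.2.** *Let $W$ be a constant symmetric $m\times m$ matrix with eigenvalues in $[1/M,M]$. For $l=1,\ldots,m$, let $\mathbb S_l\subset L_2(\mathbb R)$ be spanned by the B-splines on a finite set $\Delta_l$ of at least $k+1$ points. Put $\mathbb S=\prod_l\mathbb S_l$. Suppose that $x$ is not a knot, $|c|\le1$, and $u\in\mathbb S$ satisfies $\langle u,g\rangle=c^\top g(x)$ for all $g\in\mathbb S$. Then*

$$\int|u|+\int|t-x|\,|u|^2dt\le C,\tag{A.11}$$

*with $C$ depending only on $k$, $m$ and $M$.*

**Proof.** Take $x=0$ and use induction on $m$. Let $h>0$ be the smallest number such that $[-h,h]$ contains at least $k$ knots of every component. Some component, say the last, has at most $k-1$ knots in $(-h,h)$. Any of its B-splines whose support meets $[-h/2,h/2]$ therefore has support of length at least $h/2$. By (S1) and (S2),

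$$\sup_{|t|\le h/2}|\psi(t)|\le Ch^{-1/2}\|\psi\|_2,\qquad \psi\in\mathbb S_m.\tag{A.12}$$

*The region near zero.* Let $\bar u$ represent the same functional on $\bar{\mathbb S}=\{g\in\mathbb S:g_m=0\}$. It satisfies (A.11) by induction, and is zero if $m=1$. The difference $v=u-\bar u$ is orthogonal to $\bar{\mathbb S}$, so

$$\langle v,v\rangle=\langle v,v_m\mathbf e_m\rangle=c_mv_m(0)-\langle\bar u,v_m\mathbf e_m\rangle.$$

Split the last integral at $|t|=h/2$. On the inner part, use (A.12) and $\|\bar u\|_1\le C$. On the outer part, use the Cauchy–Schwarz inequality and $\int_{|t|>h/2}|\bar u|^2\le C/h$. This gives $\langle v,v\rangle\le Ch^{-1/2}\|v_m\|_2$, whence $\|v\|_2\le Ch^{-1/2}$. Consequently,

$$\int_{-2h}^{2h}\big(|u|+|t|\,|u|^2\big)\,dt\le C.\tag{A.13}$$

*The region away from zero.* The $l$th component of $Wu-c\delta_0$ annihilates $\mathbb S_l$. As in (A.3), there is therefore a $k$-fold primitive $U$ of $Wu-c\delta_0$ with $U_l=0$ on $\Delta_l$. By (A.13), $Z=U^{(k-1)}$ has variation at most $C$ on $[-2h,2h]$.

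Each $U_l$ has $k$ zeros in $[-h,h]$. Its divided difference at these points vanishes, so a weighted average of $Z_l$ over $[-h,h]$ is zero. (For $k=1$, $Z_l$ itself has a zero.) Hence $|Z|\le C$ on $[-2h,2h]$. The lower derivatives of $U_l$ are continuous and have zeros in $[-h,h]$ by Rolle's theorem. Thus

$$|U^{(k-a)}|\le Ch^{a-1}\quad\text{on }[-2h,2h],\qquad 1\le a\le k.$$

Choose $T>2h$ beyond the support of $u$. Apply (A.4) on $(0,T+1)$ with $\phi(t)=t\chi(t)$. Here $\chi\ge0$ is smooth and compactly supported, vanishes on $(0,h]$, equals one on $[2h,T]$, and satisfies $|\chi^{(a)}|\le Ch^{-a}$ on $[h,2h]$.

The interval $[h,2h]$ contributes at most $C\int_h^{2h}|u|\le C$ to the right side. By (A.5), the interval $[2h,T]$ contributes at most $\frac k2Z(2h)^\top W^{-1}Z(2h)\le C$. Beyond $T$, $u$ vanishes. Together with (A.13), this proves $\int_0^\infty t|u|^2dt\le C$.

Since $u$ is null on $(0,T)$, Lemma A.1(a) gives $\int_0^\infty|u|\le C$. Reflection handles the negative half-line. ∎

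Lemma A.2 also holds for the space $\mathbb G$ on $[0,1]$, when $x\in(0,1)$ is not a knot. Indeed, $\mathbb G_l$ is spanned by the B-splines obtained by adding $0$ and $1$ to $\Delta_l$, each $k$ times. Separate these repeated knots and then let them coalesce. The B-splines converge boundedly and pointwise off $\{0,1\}$, and their Gram matrices converge to a nonsingular limit. So the representers converge, and (A.11) passes to the limit.

Now let $W$ satisfy (C2). Fix such an $x$ and a unit vector $c$. Let $u\in\mathbb G$ be the representer for the *constant* weight $W(x)$, and put $r=f-P_\Delta f$. Since $\int u^\top Wr=0$,

$$c^\top P_\Delta f(x)=\int u^\top W(x)f\,dt+\int u^\top\{W(t)-W(x)\}r\,dt.$$

Split the last integral at $|t-x|=\delta$ and apply (A.11):

$$|P_\Delta f(x)|\le C\|f\|_\infty+C\sup_{|t-s|\le\delta}|W(t)-W(s)|\,\|r\|_\infty+C\delta^{-1/2}\|r\|_2.$$

We have $\|r\|_2\le M\|f\|_\infty$ and $\|r\|_\infty\le\|f\|_\infty+\|P_\Delta f\|_\infty$. Choose $\delta$ so that the coefficient of $\|r\|_\infty$ is at most $1/2$. Taking the supremum over $x$ proves Theorem 1. ∎

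From now on, $u_{x,l}\in\mathbb G$ denotes the *equivalent kernel* for the weight $W$, defined by $\langle u_{x,l},g\rangle=g_l(x)$ for all $g\in\mathbb G$.

**Lemma A.3.** *Under* (C2), *$\|u_{x,l}\|_1\le C$. If* (C4) *also holds, then $\|u_{x,l}\|_*\le C\kappa_l(x)^{1/2}$.*

**Proof.** Write $u=u_{x,l}$. For the first claim, apply Theorem 1 to $f=W^{-1}u/|u|$, with $f=0$ where $u=0$. For the second, $u$ is null on $(0,x)$ and on $(x,1)$, so $\|u\|_*\le C\|u\|_2$ by Lemma A.1(b). Finally, $\|u\|_2^2\le Mu_l(x)\le M\kappa_l(x)^{1/2}\|u\|_2$. ∎

### A.5. Proof of Theorem 2: Unequal degrees

Let $B$ be the quadratic B-spline with knots $1,2,4,8$, and put $B_j(t)=B(2^{-j}t)$. For $z<0$, define $g_z=\sum_{j\in\mathbb Z}z^jB_j$ on $(0,\infty)$. Then $g_z(2t)=zg_z(t)$, and hence

$$g_z'(t)=c_z\{1-(1-z/2)(t-1)\},\qquad 1\le t\le2.$$

If $c_z=0$, then $g_z$ is constant and therefore zero, contradicting (S1). By continuity, $c_z$ has one sign for all $z<0$. It follows that $g_{-1}$ and $g_{-1/2}$ are strictly monotone in opposite directions on $[5/3,9/5]$.

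Partition $[1,2)$ into $[5/3,9/5)$ and finitely many other intervals. Extend the partition to $(0,\infty)$ by dyadic dilation, and let $\Pi$ denote averaging over its cells. Put $R_z=g_z-\theta^2\Pi g_z$. Since $R_z(2t)=zR_z(t)$, a change of variables on each dyadic interval gives

$$\int R_zB_j=(2z)^j\Phi(z),\qquad \Phi(z)=\int_1^2R_z\,g_{1/(2z)}.$$

For $\theta=1$, $\Phi(-1)$ is a length-weighted sum of the covariances of $g_{-1}$ and $g_{-1/2}$ over the cells. The cell $[5/3,9/5)$ contributes a strictly negative amount. Make the other cells so short that the sum is negative, and then fix $\theta<1$ so close to one that $\Phi(-1)<0$.

At $z=-2^{-1/2}$ we have $1/(2z)=z$, so $\Phi(z)\ge(1-\theta^2)\int_1^2g_z^2>0$. Hence $\Phi(z)=0$ for some $z=-2^{-1/p}$ with $2<p<\infty$. Fix this $z$, and let $p'$ be the conjugate exponent.

For large $N$, take $\Delta_1=\{2^{-N},\ldots,2^{-1}\}$, and let $\Delta_0$ consist of the cell boundaries in $[2^{-N},1)$. Put

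$$\gamma=\sum_{j=-N}^{-3}z^jB_j,\qquad G=(-\theta\Pi\gamma,\ \gamma)^\top\in\mathbb G.$$

For $\psi\in\mathbb G$, we have $\langle G,\psi\rangle=\int(\gamma-\theta^2\Pi\gamma)\psi_1$. On $[2^{2-N},1/4]$, $\gamma=g_z$. Since $\Phi(z)=0$, at most nine B-splines in the expansion of $\psi_1$ contribute to the integral. Their supports lie in $[0,2^{4-N}]\cup[1/16,1]$.

On that set, $\gamma-\theta^2\Pi\gamma$ has bounded $L_p$ norm, because it is $O(t^{-1/p})$ and vanishes below $2^{-N}$. By (S2) and Hölder's inequality, $|\langle G,\psi\rangle|\le C\|\psi\|_{p'}$. Thus, for every $f\in L_{p'}$,

$$|\langle G,f\rangle|=|\langle G,P_\Delta f\rangle|\le C\|P_\Delta f\|_{p'}.$$

Every dyadic interval contributes the same positive amount to $\int|g_z|^p$, so $\|G\|_p\to\infty$ as $N\to\infty$. The $L_{p'}$ operator norms of $P_\Delta$ are therefore unbounded. If the $L_\infty$ norms were bounded, self-adjointness would bound the $L_1$ norms, and the Riesz–Thorin theorem would bound the $L_{p'}$ norms. This proves the theorem. ∎

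For Remark 3.1, use the linear B-spline with knots $1,2,4$. Take $G=\gamma$ and $R_z=Wg_z$, where the scalar weight satisfies $W(2t)=W(t)$. Now $g_{-1}g_{-1/2}<0$ on $(3/2,5/3)$. Let $W$ be a large constant there and one on the rest of $[1,2)$. Then $\Phi(-1)<0<\Phi(-2^{-1/2})$, and the same truncation argument applies.

### A.6. Proof of Theorem 3: Bias

A *grid interval* is a half-open interval with endpoints in $\{0,1/n,\ldots,1\}$. For each grid interval $J$, let $q_{l,J}$ be a best uniform approximation of degree $d$ to $\beta_l$ on $J$. Consider the $O(n^2)$ processes

$$\xi=1,\qquad \xi=X_lX_{l'},\qquad \xi=X_lX_{l'}\frac{(\beta_{l'}-q_{l',J})1_J}{\mathcal E(\beta_{l'},J)},$$

with $0/0=0$. Under (C5), include also $\xi=X_l\epsilon$. Define

$$\nu_\xi(I)=\frac1n\sum_i\frac1{n_i}\sum_j\xi_i(t_{ij})1_I(t_{ij})-\int_IE\xi(t)\,f_T(t)\,dt.$$

**Lemma A.4.** *With probability at least $1-C/n$, for all these $\xi$ and all intervals $I$,*

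$$|\nu_\xi(I)|\le C\{(\eta|I|)^{1/2}+\eta\}.\tag{A.14}$$

**Proof.** For fixed $\xi$ and $I$, the subject averages are independent. By Jensen's inequality, their $r$th absolute moments are at most $r!\,C^r|I|$ for $r\ge2$. Bernstein's inequality gives (A.14) with probability at least $1-2n^{-5}$.

Take a union bound over all grid intervals and all the processes $\xi$ and $|\xi|$. A general interval differs from a possibly empty grid interval by parts of two cells of length $1/n$. The bound for $|\xi|$ shows that these parts contribute at most $C\eta$. ∎

The remaining arguments are deterministic on this event, which does not depend on $\Delta$. Write $h=h(\Delta)$ and $\lambda=(\eta/h)^{1/2}$.

**Lemma A.5.** *Let $h\ge\eta$ and $u\in\mathbb G$. For every bounded $f$, and every $r$ in $\mathbb G$ or in $\beta+\mathbb G$,*

$$|\langle u,f\rangle_n|\le C\|u\|_1\|f\|_\infty,\qquad \langle u,u\rangle_n\le C\|u\|_2^2,$$

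$$|\langle u,r\rangle_n-\langle u,r\rangle|\le C\lambda\|u\|_1\|r\|_\infty.$$

**Proof.** Let $I$ be a knot interval of $\Delta_l$. By (A.14) with $\xi=1$, its empirical mass is at most $C|I|$. The first two bounds follow from (A.2).

For the third, fix $l$ and $l'$. The knots $\Delta_{l'}$ cut $I$ into at most $3|I|/h$ pieces. We claim that the $(l,l')$ term of the difference, restricted to a piece $J'$, is at most

$$C\sup_I|u_l|\,\|r\|_\infty\{(\eta|J'|)^{1/2}+\eta\}.\tag{A.15}$$

If $r\in\mathbb G$, then $u_lr_{l'}$ is a polynomial on $J'$, and the claim follows from (A.1), (A.2) and (A.14).

If $r\in\beta+\mathbb G$, let $J$ be the largest grid interval in $J'$. The set $J'\setminus J$ has empirical and population mass at most $C\eta$. On $J$ we have $\mathcal E(\beta_{l'},J)\le\|r\|_\infty$, and $r_{l'}$ is $\beta_{l'}-q_{l',J}$ plus a polynomial bounded by $2\|r\|_\infty$. Applying (A.1), (A.2) and (A.14) to these two terms proves (A.15).

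By the Cauchy–Schwarz inequality, the sum of (A.15) over the pieces is at most $C\lambda|I|\sup_I|u_l|\,\|r\|_\infty$. Now use (A.2) and sum over $I$, $l$ and $l'$. ∎

Lemmas A.3 and A.5 show that, for $g\in\mathbb G$,

$$|g_l(x)-\langle u_{x,l},g\rangle_n|\le C\lambda\|g\|_\infty.\tag{A.16}$$

If $h\ge A\eta$ with $A$ large enough, it follows that

$$\|g\|_\infty\le C\sup_{x,l}|\langle u_{x,l},g\rangle_n|.\tag{A.17}$$

In particular, the empirical inner product is nondegenerate on $\mathbb G$, so the fit is unique.

For any $g\in\mathbb G$, the normal equations give $\langle u_{x,l},\tilde\beta_\Delta-g\rangle_n=\langle u_{x,l},\beta-g\rangle_n$. By (A.17) and Lemmas A.3 and A.5,

$$\|\tilde\beta_\Delta-g\|_\infty\le C\|\beta-g\|_\infty.\tag{A.18}$$

The triangle inequality proves Theorem 3. ∎

### A.7. Proof of Theorem 4: Local error

*The stochastic term.* Let $\nu$ be the vector measure with components $\nu_{X_l\epsilon}$, and put $v=\hat\beta_\Delta-\tilde\beta_\Delta$. Since $E\{X(t)\epsilon(t)\}=0$, the normal equations read $\langle u,v\rangle_n=\int u^\top d\nu$ for $u\in\mathbb G$.

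Divide $[0,1]$ into equal cells with length between $\eta$ and $2\eta$. Let $\nu_1$ spread the $\nu$-mass of each cell uniformly over that cell, and let $\nu_2=\nu-\nu_1$. By (A.14), the density of $\nu_1$ is bounded by $C$. Since $\nu_2$ gives each cell mass zero, (A.14) also gives $|\nu_2(I)|\le C\eta$ for every interval $I$. Considering $|I|\le\eta$ and $|I|>\eta$ separately, we obtain $|\nu_1(I)|\le C(\eta|I|)^{1/2}$.

Use the definition of $\|\cdot\|_*$ for $\nu_1$. For $\nu_2$, use (A.1) and (A.2) on each knot interval. This gives

$$\Big|\int u^\top d\nu\Big|\le C\eta^{1/2}\|u\|_*+C\frac\eta h\|u\|_1,\qquad u\in\mathbb G.$$

By Lemma A.3,

$$|\langle u_{x,l},v\rangle_n|\le C\{\eta\kappa_l(x)\}^{1/2}+C\lambda^2.$$

Since $\kappa_l\le C/h$, (A.17) gives $\|v\|_\infty\le C\lambda$. Substituting both bounds in (A.16) proves (3.1).

*The bias term.* Write $b=b(\Delta)$.

**Lemma A.6.** *There is $g\in\mathbb G$ such that $r=\beta-g$ satisfies $\|r\|_\circ\le Cb$ and $|r_l(t)|\le Cb\,h_l(t)^{-1/2}$ for all $l$ and $t$.*

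**Proof.** Fix $l$, and let $Q\beta_l=\sum_B(\Lambda_B\beta_l)B$. The operator $Q$ reproduces polynomials of degree $d$. By (S1) and (S2), the residual $f=\beta_l-Q\beta_l$ satisfies

$$\sup_I|f|\le C\mathcal E(\beta_l,I^*)\le Cb|I^*|^{-1/2}$$

on each knot interval $I$. Choose a B-spline $B_I$ whose support contains $I$, and put

$$f_I=f1_I-B_I\frac{\int_If}{\int B_I}.$$

Then $f_I$ vanishes outside $I^*$ and has integral zero. It is bounded by $Cb|I^*|^{-1/2}$, because $\int B_I\ge|I|/k$.

Set $r_l=\sum_If_I$, so that $\beta_l-r_l\in\mathbb G_l$. A point $t$ belongs to at most $2d+1$ of the sets $I^*$, each of length at least $h_l(t)$. This gives the pointwise bound.

For an interval $J$, the integral $\int_Jf_I$ vanishes unless $I^*$ contains an endpoint of $J$. Each of the boundedly many remaining terms is at most $|J|^{1/2}\|f_I\|_2\le Cb|J|^{1/2}$. This gives the bound on the scan norm. ∎

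Take these $g$ and $r$, and apply (A.16) to $\tilde\beta_\Delta-g$. By the normal equations, (A.18) and Lemmas A.3 and A.5,

$$|\tilde\beta_{\Delta,l}(x)-g_l(x)|\le|\langle u_{x,l},r\rangle|+C\lambda\|r\|_\infty.$$

By (A.1) and (C4), $\|Wr\|_\circ\le C\|r\|_\circ\le Cb$. Lemma A.3 therefore bounds the first term by $Cb\,\kappa_l(x)^{1/2}\le Cb\,h_l(x)^{-1/2}$. The second term is at most $Cb\,\eta^{1/2}/h$. Adding $|r_l(x)|$ proves (3.2).

If $h\ge\eta^{1/2}$, then $\eta^{1/2}/h\le1\le h_l(x)^{-1/2}$, and (3.3) follows. ∎

### A.8. Proofs of Corollaries 1 and 2

In Corollary 1, $\mathcal E(\beta_l,J)=O(|J|^{s_l})$ uniformly in $J$, so $b(\Delta)=O(\eta^{1/2})$. Also $h(\Delta)\ge\eta^{1/2}$, because every $s_l\ge1/2$. For large $n$ this spacing exceeds $A\eta$, and (3.3) gives the result.

For Corollary 2, we may assume $\eta^{1/2}\ge A\eta$ by enlarging $C_1$. Work on the event of Lemma A.4. Let $\hat u\in\mathbb G$ represent $g\mapsto g_l(t)$ for $\langle\cdot,\cdot\rangle_n$. Then

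$$\hat\beta_{\Delta,l}(t)=\frac1n\sum_i\frac1{n_i}\sum_jX_{ij}^\top\hat u(t_{ij})Y_{ij}.$$

By the eigenvalue condition, the Cauchy–Schwarz inequality and Lemma A.5,

$$s_{\Delta,l}(t)^2\ge\frac{\sigma^2}{nm_0}\langle\hat u,\hat u\rangle_n\ge\frac{\sigma^2}{nm_0}\sup_{0\ne\psi\in\mathbb G_l}\frac{\psi(t)^2}{\langle\psi\mathbf e_l,\psi\mathbf e_l\rangle_n}\ge\frac{\sigma^2\kappa_l(t)}{Cnm_0}.$$

When $h\ge\eta^{1/2}$, the right side of (3.1) is at most $C\{\eta\kappa_l(t)\}^{1/2}$. Hence $T_n\le C_1(\log n)^{1/2}$ on this event. Finally, Markov's inequality applied to the conditional tail probability gives

$$P\{c_{n,\alpha}>C_1(\log n)^{1/2}\}\le C_1/(n\alpha).\qquad ∎$$
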